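# The infill limit of objective Bayesian analysis for spatial Student-t regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reference prior for spatial Student-t regression depends on the sampling locations, and it is used with data from a single realization. We ask what the posterior becomes when that realization is observed ever more densely. We answer the question for Matérn correlations of any smoothness, in dimension at most three, along every dense sequence of locations and without truncating the range. The prior for the range increases to an improper limit. Its posterior nevertheless converges almost surely, in total variation, to a proper distribution that does not depend on the locations. This appears to be new for Gaussian fields too. The other parameters behave differently. Whatever the truth, the posterior places the degrees of freedom on the scale of the sample size $n$. The posterior of the microergodic parameter contracts at rate $n^{-1/2}$ around a wrong value, with the slash distribution as its limiting shape. The credible intervals for both parameters therefore have coverage tending to zero. A fixed proper prior for the degrees of freedom removes this false precision.

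## 1. Introduction

A geostatistical data set usually consists of measurements of one surface over one bounded region, and collecting more data means measuring the same surface at more places. Under this infill scheme some covariance parameters cannot be estimated consistently (Zhang, 2004), so the influence of the prior never disappears. An objective prior raises a further issue, because it changes whenever a location is added.

For Gaussian fields, Berger et al. (2001) derived the reference prior for the range, and Muré (2021) extended their propriety theorem to smooth correlations. Both results concern a fixed design. De Oliveira and Han (2022) approximate the prior on an auxiliary grid, and Fuglstad et al. (2019) construct a design-free prior from another principle. Zhang and Zimmerman (2005) showed, for the exponential model on an interval, that the information about the range stays bounded under infill. The closest work is Li (2022), who proved a normal limit for the posterior of the microergodic parameter and obtained an explicit limiting range posterior in the Ornstein–Uhlenbeck case. His general theory requires a proper prior for the range that does not depend on $n$ and satisfies tail conditions. It therefore excludes the reference prior.

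Regression with multivariate Student-t errors goes back to Zellner (1976). Osiewalski and Steel (1993) showed that, under the usual improper scale prior, inference on the regression and correlation parameters is the same as for Gaussian errors. Objective priors for independent Student-t errors were obtained by Fonseca et al. (2008) and He et al. (2021). Ordoñez et al. (2020) brought the reference method to the spatial Student-t model with unknown degrees of freedom. They approximated two conditional expectations in the information matrix, and reported good coverage in simulations with 100 locations.

We determine the limit of this analysis as the locations fill the region. The main difficulty is to control very long and very short ranges uniformly in $n$, since the limiting prior is improper and the locations may be arbitrarily clustered.

Section 2 describes the model. Section 3 gives the limits of the prior and the posterior. Section 4 derives the consequences for coverage, including for the approximate prior of Ordoñez et al. (2020). Section 5 is a short discussion, and the longer proofs are in the Appendix.

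## 2. The Student-t Spatial Regression Model under Infill

Let $D\subset\mathbb R^d$, $d\le3$, be compact, with nonempty interior and a boundary of Lebesgue measure zero. The Student-t spatial regression (T-SR) model is

$$Y(s)=x(s)^\top\beta+\sigma G^{-1/2}Z_\phi(s),\qquad s\in D .$$

Here $G\sim\chi^2_\nu/\nu$, and $Z_\phi$ is an independent, continuous, centered Gaussian field with covariance $\rho(|s-s'|/\phi)$. The function $\rho(t)=t^\kappa\mathcal K_\kappa(t)/\{2^{\kappa-1}\Gamma(\kappa)\}$ is the Matérn correlation with known smoothness $\kappa>0$. Put

$$q=\kappa+d/2,\qquad \theta=\sigma^2\phi^{-2\kappa}.$$

Following Gaussian usage, we call $\theta$ the microergodic parameter. True values carry the subscript 0.

The covariates $x_1,\dots,x_p$ are linearly independent on $D$ and are restrictions of functions in the Sobolev space $H^q(\mathbb R^d)$. Polynomials are an example. A *design* is any sequence $s_1,s_2,\dots$ of distinct points dense in $D$. At stage $n$ we observe $y=(Y(s_i))_{i\le n}\sim t_n(X\beta,\sigma^2R(\phi),\nu)$. We take $n\ge n_0$, where $n_0\ge p+2$ is large enough for $X$ to have rank $p$, and write $m=n-p$. Define

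$$V_n=(X^\top R^{-1}X)^{-1},\quad \hat\beta_n=V_nX^\top R^{-1}y,\quad S_n^2=\frac{(y-X\hat\beta_n)^\top R^{-1}(y-X\hat\beta_n)}m,$$

$$\hat\theta_n(\phi)=\phi^{-2\kappa}S_n^2(\phi),\qquad L_n(\phi)\propto|R|^{-1/2}|V_n|^{1/2}(S_n^2)^{-m/2},\qquad L_n(1)=1 .$$

We use Theorem 2 of Zhang (2004): on a bounded infinite subset of $\mathbb R^d$, $d\le3$, two centered Gaussian Matérn laws with the same $\kappa$ are equivalent if and only if they have the same $\theta$. By the Cameron–Martin theorem, adding $x^\top\beta$ preserves equivalence. Since $\theta/G$ has a positive density on $(0,\infty)$, all T-SR laws on $D$ are mutually equivalent. Hence no nonconstant function of the parameters can be estimated consistently (compare Genton and Zhang, 2012), and "almost surely" means the same under all parameter values.

Write $P_\alpha$ for the law of $Z_{1/\alpha}$. If a set of paths is closed under multiplication by positive constants and has $P_\alpha$-probability one for some $\alpha$, then it has probability one under every T-SR law. We use this to work under $P_\alpha$ in the proofs.

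## 3. The Limit of the Reference Analysis

### 3.1 Prior and posterior for $(\beta,\sigma^2,\phi,\nu)$

As in Ordoñez et al. (2020), $\beta$ is integrated out under a flat prior, and Jeffreys' rule is then applied jointly to $(\sigma^2,\phi,\nu)$. We first record that this can be done without approximation. Let $\Phi=(\partial R/\partial\phi)R^{-1}(I-XV_nX^\top R^{-1})$, and let $\Psi_1$ be the trigamma function.

**Proposition 3.1.** *The reference prior is proportional to $\sigma^{-2}\pi_n(\phi)w_m(\nu)$, where*

$$\pi_n(\phi)^2=\operatorname{tr}\Phi^2-\frac{(\operatorname{tr}\Phi)^2}m,$$

$$w_m(\nu)^2=\frac{\nu+m}{\nu+m+2}\left[\frac{\nu m}{2(\nu+m+2)}\left\{\Psi_1\Big(\frac\nu2\Big)-\Psi_1\Big(\frac{\nu+m}2\Big)\right\}-\frac{m^2}{(\nu+m)^2}\right].$$

*Under any prior $\sigma^{-2}\pi(\phi,\nu)$, the posterior of $(\phi,\nu)$ is proportional to $L_n(\phi)\pi(\phi,\nu)$. Given $(\phi,\nu)$, the posterior of $(\theta,\beta)$ is the law of*

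$$\theta=\hat\theta_n(\phi)\,\frac{G_\nu}{G_m},\qquad \beta=\hat\beta_n+\Big(\frac{S_n^2}{G_m}\Big)^{1/2}V_n^{1/2}N_p, \tag{1}$$

*where $G_\nu\sim\chi^2_\nu/\nu$, $G_m\sim\chi^2_m/m$ and $N_p\sim N(0,I_p)$ are independent.*

The proof is in Appendix A.1. The factor $\pi_n$ is the Gaussian reference prior of Berger et al. (2001), and the posterior statement is a case of the result of Osiewalski and Steel (1993).

### 3.2 Limit of $\pi(\phi,\nu)$

Put $\alpha=1/\phi$. For a finitely supported signed measure $\mu$ on $D$, write $\mu(f)=\int f\,d\mu$ and define the quadratic forms

$$R_\alpha(\mu)=\operatorname{Var}\mu(Z_{1/\alpha}),\qquad K_\alpha(\mu)=\alpha^{-2\kappa}R_\alpha(\mu)=c_{\kappa,d}\int\frac{|\hat\mu(\omega)|^2\,d\omega}{(\alpha^2+|\omega|^2)^{q}},\qquad \dot K_\alpha=-\alpha\,\partial_\alpha K_\alpha .$$

Thus $0\le\dot K_\alpha\le2qK_\alpha$. For a space $\mathcal E$ of such measures, let $M_\alpha(\mathcal E)$ be the positive operator representing $\dot K_\alpha$ on the $K_\alpha$-completion of $\mathcal E$. Let $\mathcal C$ be the space of *contrasts*, the measures with $\mu(x)=0$. The function

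$$\pi_\infty(\phi)=\phi^{-1}\,\|M_{1/\phi}(\mathcal C)\|_{\rm HS},$$

where HS denotes the Hilbert–Schmidt norm, involves no design.

**Theorem 3.1.** *For every design the following hold.*

*(a) $\pi_n(\phi)$ increases to $\pi_\infty(\phi)$, and $0<\pi_\infty(\phi)\le C\phi^{-1}(1+\phi^{-d/2})$.*

*(b) The limit is improper. With $c_1=1$, $c_2=1/\pi$ and $c_3=1/(2\pi)$,*

$$\pi_\infty(\phi)\sim q\,(c_d|D|)^{1/2}\,\phi^{-1-d/2}\qquad\text{as }\phi\to0 .$$

*(c) The function $w_m$ is integrable. If $\nu$ has density proportional to $w_m$, then $\{\nu/(\nu+m)\}^{1/2}$ converges in total variation to the uniform law on $(0,1)$.*

See Appendix A.2 for the proof. The power in (b) is also the polynomial factor in the prior of Fuglstad et al. (2019).

### 3.3 Limit of the posterior

Let $\mathcal C_n$ be the $m$-dimensional space of contrasts supported on $s_1,\dots,s_n$. Let $\mathcal F_n$ consist of the events that are determined by $\{\mu(Y):\mu\in\mathcal C_n\}$ and are unchanged when $Y$ is multiplied by a positive constant. The first lemma treats a fixed range, and the second treats the two tails.

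**Lemma 3.1.** *Almost surely, $\hat\theta_n(1)\to\theta_\infty:=\theta_0/G$, and $\sqrt m\,\log\{\hat\theta_n(\phi)/\hat\theta_n(1)\}\to0$ uniformly on compact subsets of $(0,\infty)$. For each $\phi$, almost surely,*

$$L_n(\phi)\to L(\phi)\in(0,\infty),\qquad\hat\beta_n(\phi)\to\hat\beta(\phi),\qquad V_n(\phi)\to V(\phi),$$

*with $V(\phi)$ positive definite. Up to null sets, the limits do not depend on the design. Under $P_1$, $L_n(\phi)=E\{L(\phi)\mid\mathcal F_n\}$ is the density of $P_{1/\phi}$ with respect to $P_1$ on $\mathcal F_n$.*

**Lemma 3.2.** *For every design the following hold under $P_1$.*

*(a) There are $n_1$ and events $E_1\subset E_2\subset\cdots$ in $\mathcal F_{n_1}$, whose union has probability one, such that*

$$E\Big\{1_{E_b}\int_1^\infty\pi_\infty L\,d\phi\Big\}<\infty\qquad\text{for every }b .$$

*(b) Almost surely,*

$$\lim_{\varepsilon\to0}\ \sup_{n\ge n_0}\int_0^\varepsilon\pi_nL_n\,d\phi=0 .$$

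The proofs are in Appendices A.3–A.5.

**Theorem 3.2.** *For every design, almost surely, $0<\int_0^\infty\pi_\infty L\,d\phi<\infty$ and*

$$\int_0^\infty|\pi_nL_n-\pi_\infty L|\,d\phi\to0 .$$

*Hence the reference posterior of $\phi$ converges in total variation to the design-free probability density $p_\infty\propto\pi_\infty L$. The same holds in the Gaussian model.*

*Proof.* Work under $P_1$, with the jointly measurable version $L=\liminf L_n$. By Lemma 3.1 and Fubini's theorem, almost surely $L_n\to L\in(0,\infty)$ for almost every $\phi$.

Fix $\varepsilon>0$. The variable $1_{E_b}\int_\varepsilon^\infty\pi_\infty L$ is integrable by Lemma 3.2(a) and Theorem 3.1(a). For $n\ge n_1$ its conditional expectation given $\mathcal F_n$ is $1_{E_b}\int_\varepsilon^\infty\pi_\infty L_n$. Martingale convergence, applied for every $b$, gives

$$\int_\varepsilon^\infty\pi_\infty L_n\to\int_\varepsilon^\infty\pi_\infty L<\infty\qquad\text{almost surely}.$$

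Scheffé's lemma and dominated convergence then yield

$$\int_\varepsilon^\infty|\pi_nL_n-\pi_\infty L|\le\int_\varepsilon^\infty\pi_\infty|L_n-L|+\int_\varepsilon^\infty(\pi_\infty-\pi_n)L\to0 .$$

By Fatou's lemma, $\int_0^\varepsilon\pi_\infty L\le\sup_n\int_0^\varepsilon\pi_nL_n$. Let $\varepsilon\to0$ along a sequence and apply Lemma 3.2(b).

The Gaussian reference posterior of $\phi$ is also proportional to $\pi_nL_n$, and $L_n$ does not depend on $\beta$, $\sigma$ or $G$. This gives the last assertion. ∎

Let $\Pi_\infty$ be the law of $(\beta,\phi)$ given by

$$\phi\sim p_\infty,\qquad\beta\mid\phi\sim N\big(\hat\beta(\phi),\ \theta_\infty\phi^{2\kappa}V(\phi)\big).$$

**Theorem 3.3.** *For every design, almost surely, the following limits hold in total variation.*

*(a) Use the reference prior, with or without a fixed lower bound on $\nu$, and put*

$$U_n=\Big(\frac\nu{\nu+m}\Big)^{1/2},\qquad T_n=\sqrt{\frac m2}\,\log\frac{\theta}{\hat\theta_n(1)} .$$

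*The posterior of $(\beta,\phi,U_n,T_n)$ converges to $\Pi_\infty\otimes\operatorname{Law}(U,\,N/U)$, where $U$ is uniform on $(0,1)$ and $N$ is an independent standard normal variable.*

*(b) Replace $w_m$ by a fixed probability distribution $w$. The posterior of $(\beta,\phi,\nu,\theta)$ converges to $\Pi_\infty\otimes\operatorname{Law}(\nu,\,\theta_\infty G_\nu)$, where $\nu\sim w$.*

*Proof.* By (1), $T_n=T_n'+T_n''$, where

$$T_n'=\sqrt{m/2}\,\big[\log\{\hat\theta_n(\phi)/\hat\theta_n(1)\}-\log G_m\big],\qquad T_n''=\sqrt{m/2}\,\log G_\nu .$$

The groups $(\beta,\phi,T_n')$ and $(U_n,T_n'')$ are independent. By Stirling's formula, the density of $\sqrt{k/2}\,\log G_k$ converges locally uniformly to the standard normal density as $k\to\infty$.

For almost every $\phi$, Lemma 3.1 and (1) therefore show that the conditional density of $(\beta,T_n')$ converges pointwise to that of $N(\hat\beta,\theta_\infty\phi^{2\kappa}V)\otimes N(0,1)$. By Scheffé's lemma and Theorem 3.2, $(\beta,\phi,T_n')$ converges in total variation to $\Pi_\infty\otimes N(0,1)$.

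Given $U_n=u$ we have $m/\nu=u^{-2}-1$, so $T_n''$ converges in total variation to $N(0,u^{-2}-1)$. By Theorem 3.1(c), $U_n$ converges to $U$, and a fixed lower bound on $\nu$ removes a vanishing mass. In the limit the sum $T_n'+T_n''$ has conditional law $N(0,u^{-2})$. This proves (a).

For (b), $\log\theta$ equals $\log G_\nu$ plus a shift determined by $(\phi,T_n')$. The shift tends to $\log\theta_\infty$ in posterior probability. The claim follows because translation is continuous in $L^1$. ∎

The law of $N/U$ is the standard slash distribution. Part (a) also shows that the posterior median of $\nu$ is asymptotic to $n/3$.

## 4. Frequentist Coverage

Consider equal-tailed credible intervals of level $1-\gamma$, with $0<\gamma<1$. Define $z_\gamma$ by $P(|N/U|>z_\gamma)=\gamma$, and let $g_\nu$ be the density of $G_\nu$.

**Corollary 4.1.** *Fix any design and any true parameter.*

*(a) Under the reference prior, almost surely, the intervals for $\nu$ and $\theta$ miss $\nu_0$ and $\theta_0$ for all large $n$. For almost every path of $Z_{\phi_0}$, the conditional coverage of $\theta_0$ given that path is asymptotic to*

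$$2z_\gamma\,g_{\nu_0}(1)\sqrt{2/n}.$$

*(b) Under a fixed proper prior $w$ for $\nu$, the coverage of $\theta_0$ tends to $P(t_-\le G_{\nu_0}\le t_+)>0$. Here $t_-$ and $t_+$ are the $\gamma/2$ and $1-\gamma/2$ quantiles of $G_\nu$ with $\nu\sim w$. The average of this limit over $\nu_0\sim w$ is exactly $1-\gamma$.*

*Proof.* By Theorem 3.3(a), the lower limit for $\nu$ tends to infinity, and the limits for $\theta$ are

$$\hat\theta_n(1)\exp\big[\sqrt{2/m}\,\{\pm z_\gamma+o(1)\}\big].$$

Both tend to $\theta_0/G$, which differs from $\theta_0$ almost surely. By equivariance they equal $\theta_0l_n^\pm/G$, where $l_n^\pm$ are functions of $Z_{\phi_0}$ alone. Moreover $l_n^\pm\to1$ and $l_n^+-l_n^-\sim2z_\gamma\sqrt{2/m}$. Coverage occurs exactly when $l_n^-\le G\le l_n^+$, and $G$ is independent of $Z_{\phi_0}$. This proves (a).

In (b), the credible limits tend to $\theta_0t_\pm/G$ by Theorem 3.3(b). Both assertions follow. ∎

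For $\gamma=0.05$ we have $z_\gamma\approx15.96$. With $\nu_0=5$, the value simulated by Ordoñez et al. (2020), the leading term in (a) is about $27.5/\sqrt n$. It exceeds one at $n=100$ and is about $0.28$ at $n=10^4$. This suggests that a study with 100 locations is too small to reveal the effect.

The approximate prior has the same defect.

**Proposition 4.1.** *Take the prior in Theorem 3.1 of Ordoñez et al. (2020), with $\nu>4+\varepsilon$ and with $\phi$ restricted to a compact interval in $(0,\infty)$. For every design, almost surely, $\nu\to\infty$ and $\theta\to\theta_0/G$ in posterior probability. Hence the coverage of both intervals tends to zero.*

The prior is recalled, and the proposition proved, in Appendix A.6.

## 5. Discussion

The reference posterior of the range has a proper limit that depends on the observed surface and not on the design. It would be hard to predict this from the normalized prior. Suppose the covariates span the polynomials of degree at most $\lfloor\kappa\rfloor$. Then (4) and (6) below show that each $\pi_n$ is proper and that $\pi_\infty$ is integrable at infinity. By Theorem 3.1, the normalized priors converge to a point mass at $\phi=0$.

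For the degrees of freedom, the reference prior moves towards the Gaussian model as $n$ grows, and one realization cannot move it back. We therefore recommend keeping $\sigma^{-2}\pi_n(\phi)$ and giving $\nu$ a proper prior that does not depend on $n$.

Our results do not cover a nugget effect, other correlation families or non-nested designs. For the approximate prior we have treated only a compact interval of ranges.

## Appendix

Constants $C$ may depend on $D$, $\kappa$, the covariates and a fixed initial part of the design. They never depend on $n$, $\alpha$ or the indices $i,j$ of Appendix A.5. We fix a smooth function $\chi$ that equals one on $\{|s|\le1/2\}$ and is supported in the open unit ball.

### A.1 Proof of Proposition 3.1

Let the columns of $W$ form an orthonormal basis of $\ker X^\top$, and put $z=W^\top y$ and $R_W=W^\top RW$. The integrated likelihood is proportional to the density of $z\sim t_m(0,\sigma^2R_W,\nu)$. Also $\Phi=R'WR_W^{-1}W^\top$, where a prime denotes $\partial/\partial\phi$.

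Put $a=\nu/2$, $b=m/2$, $c=a+b$ and $\tilde R=R_W/|R_W|^{1/m}$. Replace $\sigma^2$ by $\lambda=\log(\nu\sigma^2)+m^{-1}\log|R_W|$. Up to a constant, the log-likelihood is

$$\log\Gamma(c)-\log\Gamma(a)-b\lambda+c\log B,\qquad B=(1+e^{-\lambda}z^\top\tilde R^{-1}z)^{-1}\sim{\rm Beta}(a,b).$$

The direction $u$ of $\tilde R^{-1/2}z$ is uniform on the sphere and independent of $B$. The scores for $\lambda$, $\nu$ and $\phi$ are

$$a-cB,\qquad\tfrac12(\log B-E\log B),\qquad c(1-B)\,u^\top Au,$$

where $A=\tilde R^{-1/2}\tilde R'\tilde R^{-1/2}$ satisfies $\operatorname{tr}A=0$ and $\operatorname{tr}A^2=\pi_n^2$. The third score is therefore uncorrelated with the other two. Beta moments and the identity $E(u^\top Au)^2=2\operatorname{tr}A^2/\{m(m+2)\}$ give

$$I_{\phi\phi}=\frac{c\,\pi_n^2}{2(c+1)},\quad I_{\lambda\lambda}=\frac{ab}{c+1},\quad I_{\lambda\nu}=-\frac b{2c},\quad I_{\nu\nu}=\frac{\Psi_1(a)-\Psi_1(c)}4 .$$

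The determinant is $\pi_n^2w_m^2/8$, and the Jacobian of the reparametrization is $\sigma^{-2}$.

For the posterior, retain $G$ as a latent variable and put $\tilde\sigma^2=\sigma^2/G$. Then $d\sigma^2/\sigma^2=d\tilde\sigma^2/\tilde\sigma^2$, and the likelihood is the Gaussian likelihood of $(\beta,\tilde\sigma^2,\phi)$. Given $(\phi,\nu)$, the variable $G$ thus keeps its prior law and is independent of $(\beta,\tilde\sigma^2)$. The latter pair has the usual Gaussian regression posterior, with normalizing constant proportional to $L_n(\phi)$. ∎

### A.2 Proof of Theorem 3.1

Write $J(\alpha)=\|M_\alpha(\mathcal C)\|_{\rm HS}$ and $J_n(\alpha)=\phi\,\pi_n(\phi)$. The operator $M_\alpha(\mathcal C_n)-2\kappa I$ represents $\phi\,\partial_\phi R_\alpha$ relative to $R_\alpha$. Hence

$$J_n(\alpha)^2=\|M_\alpha(\mathcal C_n)\|_{\rm HS}^2-\frac{\{\operatorname{tr}M_\alpha(\mathcal C_n)\}^2}m=\min_{t\in\mathbb R}\|M_\alpha(\mathcal C_n)-tI\|^2_{\rm HS}. \tag{2}$$

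*The size of $J$.* This is a trace estimate of Szegő type. First replace $\mathcal C$ by the space of all finitely supported measures on $D$. Since $\mathcal C$ has codimension $p$ and $\|M_\alpha\|\le2q$, this changes $J$ by a bounded amount. By rescaling, we may use range one on $D_\alpha=\alpha D$.

Let $\mathcal A=(1-\nabla^2)^{1/2}$. The map $\mu\mapsto\mathcal A^{-q}\mu$ is a multiple of an isometry into $L^2(\mathbb R^d)$. Let $Q$ be the projection on the closure of its image. The operator becomes $Q\mathcal TQ$, where $\mathcal T=2q\mathcal A^{-2}$ is convolution with a kernel $\psi$ satisfying

$$\|\psi\|_2^2=\frac{4q^2}{(2\pi)^d}\int\frac{d\omega}{(1+|\omega|^2)^2}=q^2c_d .$$

Put $\psi_s=\psi(\cdot-s)$ and $t=\operatorname{dist}(s,\partial D_\alpha)$. We claim that

$$\|(Q-1_{D_\alpha})\psi_s\|_2^2\le C(1+t)^{-d-1}.$$

This is clear for $t\le1$. For $t>1$ put $\chi_s=\chi((\cdot-s)/t)$, and consider two cases.

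* If $s\notin D_\alpha$, then $\langle\mathcal A^{-q}\mu,\psi_s\rangle=\mu\{(1-\chi_s)\mathcal A^{-q}\psi_s\}$. Hence $\|Q\psi_s\|_2\le\|(1-\chi_s)\mathcal A^{-q}\psi_s\|_{H^q}$.
* If $s\in D_\alpha$, then $\chi_s\mathcal A^q\psi_s\in H^{-q}$ is supported in the interior of $D_\alpha$, so it annihilates every $H^q$ function vanishing on $D_\alpha$. By the Hahn–Banach theorem it lies in the closed span of the point masses on $D_\alpha$. Hence $\|(I-Q)\psi_s\|_2\le\|(1-\chi_s)\mathcal A^q\psi_s\|_{H^{-q}}$.

The Fourier transforms of $\psi$ and $\mathcal A^{\pm q}\psi$ are multiples of powers of $1+|\omega|^2$. These kernels are therefore smooth away from the origin and decrease rapidly with all their derivatives. The claim follows.

For any bounded operator $A$ we have $\|A\mathcal T\|_{\rm HS}^2=\int\|A\psi_s\|_2^2\,ds$. Consequently

$$\|Q\mathcal TQ-1_{D_\alpha}\mathcal T1_{D_\alpha}\|_{\rm HS}^2\le4\|(Q-1_{D_\alpha})\mathcal T\|_{\rm HS}^2\le C\int\{1+\operatorname{dist}(s,\partial D_\alpha)\}^{-d-1}ds .$$

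The integral is bounded for $\alpha\le1$. It is $o(\alpha^d)$ as $\alpha\to\infty$, by rescaling and dominated convergence, because $|\partial D|=0$. Also

$$\|1_{D_\alpha}\mathcal T1_{D_\alpha}\|_{\rm HS}^2=\alpha^d\int\psi(s)^2\,|D\cap(D+s/\alpha)|\,ds,$$

which is at most $q^2c_d|D|\alpha^d$ and is asymptotic to it. This proves (b) and the upper bound in (a). Positivity holds because $\dot K_\alpha$ is positive definite.

*Convergence.* Any contrast can be approximated by moving its atoms to nearby design points and then restoring $\mu(x)=0$ with a small measure on $s_1,\dots,s_{n_0}$. The approximations converge in $K_\alpha$ and on every continuous function. Thus $\bigcup_n\mathcal C_n$ is dense in $\mathcal C$, and $\|M_\alpha(\mathcal C_n)\|_{\rm HS}\uparrow J(\alpha)$.

The ordered eigenvalues of $M_\alpha(\mathcal C_n)$ are bounded by those of $M_\alpha(\mathcal C)$, which are square summable. Therefore

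$$\operatorname{tr}M_\alpha(\mathcal C_n)\le\sqrt m\,J(\alpha),\qquad\operatorname{tr}M_\alpha(\mathcal C_n)=o(\sqrt m). \tag{3}$$

By (2), $J_n\to J$. The last expression in (2) increases with $n$, since compression does not increase the Hilbert–Schmidt norm. This completes (a).

*Part (c).* We have $-\Psi_1'(v)=\int_0^\infty t^2e^{-vt}(1-e^{-t})^{-1}dt$, and

$$0\le\frac t{1-e^{-t}}-1-\frac t2\le\min\Big(\frac t2,\frac{t^2}{12}\Big).$$

Hence $0\le-\Psi_1'(v)-v^{-2}-v^{-3}\le\min(v^{-3},v^{-4}/2)$. Integrate over $[a,c]$, in the notation of A.1, and substitute in $w_m$. The result is

$$w_m(\nu)^2=\frac{b^3(1+\eta)}{2ac(c+1)^2},\qquad0\le\eta\le\min\Big(\frac{2c}b,\frac1a+\frac1b\Big)\le4 .$$

So $\sqrt m\,w_m(mv)$ converges to $v^{-1/2}(1+v)^{-3/2}$ and is bounded by $\sqrt5$ times this limit. It therefore converges in $L^1$. The substitution $u=\{v/(1+v)\}^{1/2}$ turns the limiting measure into $2\,du$ on $(0,1)$. ∎

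### A.3 Proof of Lemma 3.1

Work under $P_1$ and fix $\alpha=1/\phi$. Let $\Lambda_n$ be the likelihood ratio, for the contrasts in $\mathcal C_n$, of the Gaussian law with covariance form $K_\alpha$ against that with $K_1$. By Zhang's theorem, $\Lambda_n$ converges almost surely to a positive variable $\Lambda$ of mean one. By the approximation in A.2 and path continuity, $\Lambda$ is the likelihood ratio for all contrasts. It therefore does not depend on the design.

Put $\Delta_n=m\{\hat\theta_n(\phi)-\hat\theta_n(1)\}$, and let $d_n$ be the log-ratio of the determinants of $K_\alpha$ and $K_1$ on $\mathcal C_n$. Then

$$-2\log\Lambda_n=d_n+\Delta_n,\qquad-2\log L_n=d_n+m\log\Big\{1+\frac{\Delta_n}{m\hat\theta_n(1)}\Big\}.$$

By (3) and dominated convergence,

$$d_n=-\int_1^\alpha\operatorname{tr}M_t(\mathcal C_n)\,\frac{dt}t=o(\sqrt m).$$

Hence $\Delta_n=o(\sqrt m)$ almost surely. Successive orthogonalization of the contrasts shows that $\hat\theta_n(1)$ is the average of the first $m$ terms of an i.i.d. $\chi^2_1$ sequence. Thus $\hat\theta_n(1)\to1$ almost surely and $\hat\theta_n(1)=1+O_P(m^{-1/2})$. It follows that $L_n/\Lambda_n\to1$ in probability.

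The direction of the contrast vector $z$ has density proportional to $|R_W|^{-1/2}(z^\top R_W^{-1}z)^{-m/2}$ on the sphere. So $L_n$ is the likelihood ratio on $\mathcal F_n$, and hence a nonnegative martingale. Its almost sure limit must be $\Lambda$. Since $E\Lambda=1$, we have $L_n=E(\Lambda\mid\mathcal F_n)$.

The function $m\hat\theta_n(1/\alpha)=\max_{\mu\in\mathcal C_n}\mu(Y)^2/K_\alpha(\mu)$ is monotone in $\alpha$, as observed by Kaufman and Shaby (2013) and Li (2022). The estimate on $\Delta_n$ is therefore locally uniform. Under the true law, $\hat\theta_n(\phi_0)$ is $\theta_0/G$ times an average of i.i.d. $\chi_1^2$ variables. This identifies $\theta_\infty$.

Finally, work under $P_\alpha$. The covariates lie in the reproducing kernel Hilbert space of the field. So there is a random vector $\xi$ in the closed linear span of $\{Y(s):s\in D\}$ with $\operatorname{Cov}\{\xi,Y(s)\}=x(s)$. Since the design is dense, $X^\top R^{-1}y=E(\xi\mid y)\to\xi$ almost surely and in $L^2$. Thus $V_n^{-1}\to\operatorname{Cov}\xi$, which is nonsingular by linear independence, and $\hat\beta_n\to(\operatorname{Cov}\xi)^{-1}\xi$. ∎

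### A.4 Proof of Lemma 3.2(a)

At long ranges only finitely many directions have unbounded variance. We bound both the prior mass and the error of a test in terms of their variances. Throughout, $0<\alpha\le1$.

Put $r=\lfloor\kappa\rfloor$ and $\eta=r+1-\kappa\in(0,1]$. Let $\mathcal C^0$ consist of the contrasts whose moments of order at most $r$ vanish, and put $\mathcal C_n^0=\mathcal C^0\cap\mathcal C_n$. Moments are $K_1$-continuous, since on $D$ a polynomial agrees with an $H^q$ function. By density, for some $n_1$ there are $v_1,\dots,v_k\in\mathcal C_{n_1}$, with $k\ge0$, that form a basis of $\mathcal C$ modulo $\mathcal C^0$. Enlarging $n_1$, fix also a nonzero $u\in\mathcal C^0_{n_1}$. Put

$$h(\alpha)=1+\sum_{i\le k}K_\alpha(v_i).$$

*Step 1: variance bounds.* Let $\mu\in\mathcal C^0$ and $|\omega|\le1$. Subtract from $e^{-\mathrm i\omega\cdot s}$ its Taylor polynomial of degree $r$, and multiply by a fixed cutoff equal to one on $D$. The result has $H^q$ norm at most $C|\omega|^{r+1}$. Hence

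$$|\hat\mu(\omega)|^2\le C|\omega|^{2r+2}K_1(\mu).$$

Since $2r+2-2q=2\eta-d>-d$, splitting the spectral integral at $|\omega|=1$ gives $K_1\le K_\alpha\le CK_1$ on $\mathcal C^0$. A general contrast is $\mu=\mu^0+\sum t_iv_i$, with $\mu^0\in\mathcal C^0$ and $t_i^2\le CK_1(\mu)$. Therefore $K_\alpha\le Ch(\alpha)K_1$ on $\mathcal C$.

*Step 2: information on $\mathcal C_n^0$.* Split $\dot K_\alpha$ at $|\omega|=1$ into two positive forms. By Step 1 and Bessel's inequality, the trace of the low-frequency form relative to $K_\alpha$ is at most

$$C\int_{|\omega|\le1}\frac{\alpha^2|\omega|^{2r+2}\,d\omega}{(\alpha^2+|\omega|^2)^{q+1}}\le C\alpha^\eta\int_{|\omega|\le1}|\omega|^{\eta-d}\,d\omega .$$

Here we used $\alpha^2/(\alpha^2+|\omega|^2)\le(\alpha/|\omega|)^\eta$. The high-frequency form is at most $C\alpha^2\dot K_1$. Since $K_\alpha\ge K_1$, the min–max principle bounds its Hilbert–Schmidt norm by $C\alpha^2J(1)$. Thus $\|M_\alpha(\mathcal C_n^0)\|_{\rm HS}\le C\alpha^\eta$.

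*Step 3: prior mass.* Let $n\ge n_1$ and $M=M_\alpha(\mathcal C_n)$, and let $Q$ be the $K_\alpha$-orthogonal projection on $\mathcal C_n^0$. From $M=M^{1/2}QM^{1/2}+M^{1/2}(I-Q)M^{1/2}$ we obtain

$$J_n(\alpha)\le\|M\|_{\rm HS}\le C\alpha^\eta+\operatorname{tr}M_\alpha(\mathcal C_n)-\operatorname{tr}M_\alpha(\mathcal C_n^0).$$

The difference of traces equals $-\alpha\,\partial_\alpha\log\det\Sigma_\alpha$, where

$$\Sigma_\alpha(v)=\min_{\mu\in\mathcal C_n^0}K_\alpha(v+\mu)$$

is the Schur complement on the span of the $v_i$. Step 1 gives $\Sigma_\alpha\le Ch(\alpha)\Sigma_1$. Integrating and letting $n\to\infty$, we find

$$\mathcal J(\alpha):=\int_\alpha^1J(t)\,\frac{dt}t\le C+k\log h(\alpha). \tag{4}$$

*Step 4: a test.* If $k=0$, take $E_b$ to be the whole space, and (4) finishes the proof. Otherwise put

$$E_b=\{|v_i(Y)|\le b\,|u(Y)|\text{ for all }i\le k\}.$$

These events are scale invariant, so under $P_\alpha$ we may take the covariance form to be $K_\alpha$. Then $u(Y)$ has bounded variance, and some $v_i(Y)$ has variance at least $h/C$. For that $i$,

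$$P_\alpha(E_b)\le P\{|u(Y)|>h^{1/4}\}+P\{|v_i(Y)|\le bh^{1/4}\}\le Cb\,h^{-1/4}\le Cb\,e^{-\mathcal J(\alpha)/(4k)}.$$

By Lemma 3.1, the expectation in the statement equals $\int_0^1P_\alpha(E_b)J(\alpha)\,d\alpha/\alpha$. This is at most $Cb\int_0^\infty e^{-t/(4k)}dt<\infty$. ∎

### A.5 Proof of Lemma 3.2(b)

The prior gives appreciable weight to a short range only when some locations are close together. We show that those same locations provide a test against that range. The use of tests to bound posterior mass goes back to Schwartz (1965).

Put

$$\tau=\tfrac12\min(\kappa,1),\qquad\zeta=\frac\tau{d+2\tau},\qquad l_*=\lceil d/\tau\rceil+1,\qquad B_j=[2^j,2^{j+1}],\qquad\delta_j=2^{-j(1-\zeta)} .$$

Fix a large $j$. Call an index $i$ *crowded* if $s_i$ lies within $\delta_j$ of an earlier location. List the crowded indices as $i_1<i_2<\cdots$. They all exceed $n_0$ when $j$ is large, and we put $i_0=n_0$. Let $l(n)$ be the smaller of $l_*$ and the number of crowded indices up to $n$.

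For $i>n_0$, let $e_i\in\mathcal C_i$ be $R_1$-orthogonal to $\mathcal C_{i-1}$ and have mass one at $s_i$. Put $\varsigma_i^2=R_1(e_i)$.

*Step 1: a crowded location is hard to predict under a short range.* We prove that, for crowded $i$ and $\alpha\in B_j$,

$$\operatorname{Var}_{P_\alpha}\{Y(s_i)\mid Y(s_1),\dots,Y(s_{i-1})\}\ge2^{\tau j}\varsigma_i^2/C . \tag{5}$$

Let $\|\cdot\|_\alpha$ be the reproducing kernel norm of $Z_{1/\alpha}$ on $\mathbb R^d$. Then $\|f\|_\alpha^2$ is a constant multiple of $\alpha^{-2\kappa}\int|\hat f|^2(\alpha^2+|\omega|^2)^q\,d\omega$, and $\mu(f)^2\le R_\alpha(\mu)\|f\|_\alpha^2$. Suppose $g$ equals one at $s_i$ and vanishes at all earlier locations. Taking $\mu$ to be the prediction error shows that the variance in (5) is at least $\|g\|_\alpha^{-2}$. We construct such a $g$.

The function $f_0(s)=\varsigma_i^{-2}\operatorname{Cov}\{Z_1(s),e_i(Z_1)\}$ has $\|f_0\|_1=1/\varsigma_i$ and is annihilated by $\mathcal C_{i-1}$. It therefore equals $x^\top b$ on $s_1,\dots,s_{i-1}$ for some vector $b$. The first $n_0$ values determine $b$, so $|b|\le C/\varsigma_i$. Thus $f=f_0-x^\top b$ vanishes at the earlier locations, and

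$$f(s_i)=e_i(f)=1,\qquad\|f\|_{H^q}\le C/\varsigma_i .$$

Write $\delta=\delta_j$ and $F(z)=f(s_i+\delta z)$. Since $i$ is crowded, $F(z_0)=0$ for some $|z_0|\le1$. Split $F=F_{\rm lo}+F_{\rm hi}$ according to the frequencies $|\omega|\le1/\delta$ and $|\omega|>1/\delta$ of $f$. Scaling and the Sobolev embedding give

$$\sup|F_{\rm hi}|+\|F_{\rm hi}\|_{H^q}\le C\delta^\kappa\|f\|_{H^q}.$$

Every derivative of $F_{\rm lo}$ of order at least one is bounded by

$$C\int_{|\omega|\le1/\delta}|\delta\omega|^\tau|\hat f(\omega)|\,d\omega\le C\delta^\tau\|f\|_{H^q},$$

by the Cauchy–Schwarz inequality and $\tau<\kappa$. Since $F_{\rm lo}(z_0)=-F_{\rm hi}(z_0)$, the same bound holds for $F_{\rm lo}$ itself on the unit ball. Hence $\|\chi F\|_1\le C\delta^\tau/\varsigma_i$.

Take $g(s)=\chi((s-s_i)/\delta)f(s)$. Because $1\le\alpha\delta\le2^{\zeta j+1}$,

$$\|g\|_\alpha=\|\chi F\|_{\alpha\delta}\le(\alpha\delta)^{d/2}\|\chi F\|_1\le C2^{j\{\zeta d/2-\tau(1-\zeta)\}}/\varsigma_i=C2^{-\tau j/2}/\varsigma_i .$$

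This proves (5).

*Step 2: the prior.* For $\alpha\in B_j$,

$$J_n(\alpha)\le\begin{cases}C2^{-j},&l(n)=0,\\ C,&0<l(n)<l_*,\\ C2^{jd/2},&l(n)=l_*.\end{cases} \tag{6}$$

The last case follows from Theorem 3.1(a). For the other two, note that the uncrowded locations are more than $\delta_j$ apart, so there are at most $C2^{jd}$ of them. Also $\rho(t)+t|\rho'(t)|\le Ce^{-t/2}$ and $\alpha\delta_j\ge2^{\zeta j}$. For large $j$, diagonal dominance therefore gives

$$|\alpha\,\partial_\alpha R_\alpha(\mu)|\le C2^{jd}\exp(-2^{\zeta j-1})\,R_\alpha(\mu)$$

for every $\mu$ supported on the uncrowded locations.

The members of $\mathcal C_n$ with such support form a subspace of dimension at most $C2^{jd}$ and codimension at most $l(n)$. The compression of $M_\alpha(\mathcal C_n)-2\kappa I$ to this subspace has Hilbert–Schmidt norm at most $C2^{-j}$. The remainder has rank at most $2l(n)$ and norm at most $4q$. Now (6) follows from (2).

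*Step 3: the tests.* Fix a nonzero $u\in\mathcal C_{n_0}$. For $0\le l\le l_*$ define

$$A_{j,l}=\{|e_i(Y)|\le j^2\varsigma_i|u(Y)|\text{ for }i=i_1,\dots,i_l\}\in\mathcal F_{i_l}.$$

Under $P_1$, $e_i(Y)/\varsigma_i$ is standard normal and independent of $u(Y)$. Hence $P_1(A_{j,l_*}^c)\le Cj^{-2}$.

Under $P_\alpha$, condition successively on the earlier observations, which determine $u(Y)$. By (5), each inequality defining $A_{j,l}$ has conditional probability at most $Cj^22^{-\tau j/2}|u(Y)|$. The moments of $u(Y)$ are bounded uniformly in $\alpha$, because the field has unit variance. Thus

$$P_\alpha(A_{j,l})\le C\,(j^22^{-\tau j/2})^l,\qquad\alpha\in B_j .$$

*Step 4: conclusion.* For $n\ge i_l$, the variables $1_{A_{j,l}}\int_{B_j}L_n(1/\alpha)\,d\alpha/\alpha$ form a nonnegative $P_1$-martingale. Its mean is at most $C(j^22^{-\tau j/2})^l$. By the maximal inequality, its supremum exceeds $j^2$ times this bound with probability at most $j^{-2}$.

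By the Borel–Cantelli lemma, almost surely for all large $j$, the event $A_{j,l_*}$ occurs and none of these $l_*+1$ suprema exceeds its threshold. Take $l=l(n)$ and use (6). By the choice of $l_*$, in all three cases,

$$\int_{B_j}J_n(\alpha)L_n(1/\alpha)\,\frac{d\alpha}\alpha\le Cj^{2l_*+2}\,2^{-\tau j/2}\qquad\text{for every }n\ge n_0 .$$

The right side is summable in $j$ and does not depend on $n$. ∎

### A.6 Proof of Proposition 4.1

Put $t_1=\operatorname{tr}\Phi$, $t_2=\operatorname{tr}\Phi^2$ and $k=m+\nu+2$. The approximate prior is $\sigma^{-2}\sqrt{\mathsf H}$, read as zero if $\mathsf H<0$, where

$$\mathsf H=\mathsf{BCD}+16(\mathsf B_{11}\mathsf C_{11}\mathsf B_{12}-\mathsf B\mathsf C_{11}^2)-8\mathsf B_{12}^2\mathsf C-\tfrac12\mathsf B_{11}^2\mathsf D,$$

$$\mathsf B=\frac{\nu m}k,\qquad\mathsf B_{11}=-\frac{2\mathsf Bt_1}{\nu-2},\qquad\mathsf B_{12}=-\frac m{k(k-2)},\qquad\mathsf C_{11}=-\frac{\mathsf B_{12}t_1}{\nu-2},$$

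$$\mathsf C=\Big(\frac{2m}{k\nu}+1\Big)\frac{\nu^2(2t_2+t_1^2)}{(\nu-2)(\nu-4)}-\frac{\nu+2}{\nu-2}t_1^2,\qquad\mathsf D=\Psi_1\Big(\frac\nu2\Big)-\Psi_1\Big(\frac{\nu+m}2\Big)-\frac{2m(k+2)}{\nu k(k-2)} .$$

For fixed $n$ we have $\mathsf H=O(\nu^{-3})$ as $\nu\to\infty$, uniformly on the interval of ranges. The posterior is therefore proper.

By (3), $\phi t_1=-2\kappa m+O(\sqrt m)$, while $t_2=O(m)$. Hence, uniformly in $\phi$ and on bounded sets of $\nu\ge4+\varepsilon$,

$$\frac{\mathsf H}{t_1^2}\to f(\nu)^2:=\Big\{\Psi_1\Big(\frac\nu2\Big)-\frac2\nu\Big\}\Big\{\frac{4\nu(\nu+2)}{(\nu-2)(\nu-4)}-\frac{2\nu^2}{(\nu-2)^2}\Big\}.$$

The function $f$ is positive and $f(\nu)\sim2/\nu$, so it is not integrable. By Proposition 3.1, the conditional posterior of $\nu$ given $\phi$ equals its conditional prior. For $4+\varepsilon<\nu_1<\nu_2$ it follows that

$$\limsup_n\ \sup_\phi\ P(\nu\le\nu_1\mid\phi,y)\le\frac{\int_{4+\varepsilon}^{\nu_1}f}{\int_{4+\varepsilon}^{\nu_2}f}.$$

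Letting $\nu_2\to\infty$ shows that $\nu\to\infty$ in posterior probability. Then $G_\nu/G_m\to1$ in (1), and Lemma 3.1 gives $\theta\to\theta_0/G$. Since $G\ne1$ almost surely, both intervals eventually miss the true values. ∎

## References

Berger, J. O., De Oliveira, V. and Sansó, B. (2001). Objective Bayesian analysis of spatially correlated data. *Journal of the American Statistical Association* 96, 1361–1374.

De Oliveira, V. and Han, Z. (2022). Approximate reference priors for Gaussian random fields. arXiv:2201.10993.

Fonseca, T. C. O., Ferreira, M. A. R. and Migon, H. S. (2008). Objective Bayesian analysis for the Student-t regression model. *Biometrika* 95, 325–333.

Fuglstad, G.-A., Simpson, D., Lindgren, F. and Rue, H. (2019). Constructing priors that penalize the complexity of Gaussian random fields. *Journal of the American Statistical Association* 114, 445–452.

Genton, M. G. and Zhang, H. (2012). Identifiability problems in some non-Gaussian spatial random fields. *Chilean Journal of Statistics* 3, 171–179.

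He, D., Sun, D. and He, L. (2021). Objective Bayesian analysis for the Student-t linear regression. *Bayesian Analysis* 16, 129–145.

Kaufman, C. G. and Shaby, B. A. (2013). The role of the range parameter for estimation and prediction in geostatistics. *Biometrika* 100, 473–484.

Li, C. (2022). Bayesian fixed-domain asymptotics for covariance parameters in a Gaussian process model. *Annals of Statistics* 50, 3334–3363.

Muré, J. (2021). Propriety of the reference posterior distribution in Gaussian process modeling. *Annals of Statistics* 49, 2356–2377.

Ordoñez, J. A., Prates, M. O., Matos, L. A. and Lachos, V. H. (2020). Objective Bayesian analysis for spatial Student-t regression models. arXiv:2004.04341.

Osiewalski, J. and Steel, M. F. J. (1993). Robust Bayesian inference in elliptical regression models. *Journal of Econometrics* 57, 345–363.

Schwartz, L. (1965). On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 4, 10–26.

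Zellner, A. (1976). Bayesian and non-Bayesian analysis of the regression model with multivariate Student-t error terms. *Journal of the American Statistical Association* 71, 400–405.

Zhang, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. *Journal of the American Statistical Association* 99, 250–261.

Zhang, H. and Zimmerman, D. L. (2005). Towards reconciling two asymptotic frameworks in spatial statistics. *Biometrika* 92, 921–936.
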